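# On the Tightness of Conic Programs for Moment Bounds on a Maximum of Quadratics: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unluturk, Padmanabhan and Natarajan recently formulated the largest expected value of a maximum of quadratic functions, under moment information, as a completely positive or semidefinite program. We give a short and elementary proof that their formulations are exact for Bernoulli, nonnegative and unrestricted random variables. The Bernoulli case follows from two vanishing sums. The other two cases follow together from a convex combination and a plane rotation. Every distribution used in the proof of tightness has finite support and meets the moment constraints exactly.

**Keywords** Moment bounds · Completely positive matrices · Semidefinite programming · Distributionally robust optimization

## 1 Introduction

Consider the function $f(\xi)=\max_{k\in[K]}q_k(\xi)$ on $\mathbb R^n$, where $q_k(\xi)=\xi^TA_k\xi+b_k^T\xi+c_k$ and the symmetric matrices $A_k$ are arbitrary. This paper concerns the moment bound

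$$
\sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[f(\tilde\xi)]. \tag{P}
$$

The ambiguity set $\mathcal P$ fixes the means and variances, bounds the covariances from below, and confines $\tilde\xi$ to a set $\Xi$, which is $\{0,1\}^n$, $\mathbb R^n_+$ or $\mathbb R^n$. The main result of Unluturk, Padmanabhan and Natarajan [11, Theorems 4.1 and 4.2] is that (P) has the same value as an explicit conic program whenever $\mathcal P\neq\emptyset$.

**Motivation.** The difficulty lies in turning a conic solution into a distribution. A rank-one factor with a nonzero leading coordinate describes a point mass, but a nonzero factor with leading coordinate zero does not. The proof in [11] sorts the factors into these two classes and treats each support separately. It uses two structural propositions on $\{0,1\}^n$, a sequence with mass escaping to infinity on $\mathbb R^n_+$, and a Gaussian mixture on $\mathbb R^n$. We show that the factors need not be sorted, and that one passage from matrices to distributions serves all three supports.

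The paper contributes the following.

1. For Bernoulli support, we reduce the proof to two displayed equations, using a known sum-of-squares form of Burer's argument.
2. For the unbounded supports, we replace both constructions by one new argument. Moving any feasible solution slightly towards the perfectly correlated one yields a solution that comes exactly from a distribution.
3. This argument also settles two points that the proof in [11] leaves open. The sequence used there on $\mathbb R^n_+$ satisfies the moment constraints only in the limit, and the Gaussian mixture does not account for nonzero blocks of probability zero.

Section 2 credits the ideas we use, and Section 3 recalls the formulations. The whole proof consists of Lemma 3.1 and Section 4. Section 5 gives two examples concerning the third item, and Section 6 concludes.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $A\bullet B=\operatorname{trace}(A^TB)$. The symbol $\ge$ is entrywise and $\succeq$ is the semidefinite order. The all-ones vector is $\mathbf 1$ and the unit vectors are $e_i$. All vectors are columns, and $\hat\xi=(1,\xi)$. Coordinates in $\mathbb R^{n+1}$ are numbered $0,\dots,n$, and coordinate $0$ is called *leading*. The supremum of a program is denoted by $\operatorname{value}(\cdot)$.

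## 2 Literature Review

### 2.1 The Completely Positive Cone

The cone $C_d$ of completely positive matrices consists of the finite sums of matrices $vv^T$ with $v\in\mathbb R^d_+$. Allowing all $v\in\mathbb R^d$ gives the positive semidefinite cone. Both cones are closed and convex [2], so each contains the mean of any integrable random matrix with values in it. We need no other facts about them.

Three devices in our proof come from earlier work, and each is verified where it is used.

- Burer [3] showed how linear and binary constraints pass from a completely positive matrix to its factors. Writing the linear constraints as a vanishing square, as we do in Section 4.1, appears in Arima, Kim and Kojima [1] and in Lieder [8].
- The rotation of two rank-one terms in Section 4.2 is the device behind Dickinson's description [5] of the interior of $C_d$.
- Replacing a positive semidefinite matrix by the nonnegative rank-one matrix with the same diagonal cannot decrease any entry. Zhang [12] and Kim and Kojima [7] used this to prove exactness of semidefinite relaxations. We apply it to a covariance matrix.

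### 2.2 Moment Bounds in Distributionally Robust Optimization

For piecewise linear objectives with known first and second moments, Mishra et al. [9] give a semidefinite formulation on $\mathbb R^n$. Natarajan, Teo and Zheng [10] give a completely positive formulation on $\mathbb R^n_+$, using a limiting sequence of distributions. Burer, Natarajan and Willemsen [4] study lower bounds on cross moments when the support is a box. On unbounded supports, cones of moments are generally not closed; see Huang, Nie and Yuan [6]. This is the obstacle addressed in Section 4.2. The formulations and both theorems below are those of [11].

## 3 Conic Programming Reformulations

Given $\mu\in\mathbb R^n$ and a symmetric matrix $\Sigma$, let $\mathcal P$ be the set of distributions on $\Xi$ such that

$$
\mathbb E[\tilde\xi]=\mu,\qquad \operatorname{diag}\mathbb E[\tilde\xi\tilde\xi^T]=\operatorname{diag}\Sigma,\qquad \mathbb E[\tilde\xi\tilde\xi^T]\ge\Sigma .
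$$

Collect the data and the decision variables of piece $k$ in the symmetric matrices

$$
Q_k=\begin{pmatrix}c_k&b_k^T/2\\ b_k/2&A_k\end{pmatrix},\qquad 
X_k=\begin{pmatrix}\lambda_{0,k}&\lambda_{1,k}^T\\ \lambda_{1,k}&\Lambda_{1,k}\end{pmatrix},
$$

so that $q_k(\xi)=Q_k\bullet\hat\xi\hat\xi^T$. The program **(CPP)** maximizes $\sum_kQ_k\bullet X_k$ subject to

$$
\begin{aligned}
&\text{(C1)}\quad \sum_k\lambda_{1,k}=\mu, &\qquad &\text{(C2)}\quad \sum_k\operatorname{diag}\Lambda_{1,k}=\operatorname{diag}\Sigma,\\
&\text{(C3)}\quad \sum_k\Lambda_{1,k}\ge\Sigma, & &\text{(C4)}\quad \sum_k\lambda_{0,k}=1,
\end{aligned}
$$

and to the following constraints, which depend on the support.

### 3.1 Support $\Xi=\{0,1\}^n$

There are auxiliary variables $\lambda_{2,k},\Lambda_{2,k},\Lambda_{3,k}$, and one requires

$$
\begin{aligned}
&\text{(C5)}\quad \sum_k(\lambda_{1,k}+\lambda_{2,k})=\mathbf 1,\\
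&\text{(C6)}\quad \sum_k\operatorname{diag}(\Lambda_{1,k}+2\Lambda_{2,k}+\Lambda_{3,k})=\mathbf 1,\\
&\text{(C7)}\quad \sum_k\lambda_{1,k}=\sum_k\operatorname{diag}\Lambda_{1,k},\\
&\text{(C8)}\quad \begin{pmatrix}\lambda_{0,k}&\lambda_{1,k}^T&\lambda_{2,k}^T\\ \lambda_{1,k}&\Lambda_{1,k}&\Lambda_{2,k}^T\\ \lambda_{2,k}&\Lambda_{2,k}&\Lambda_{3,k}\end{pmatrix}\in C_{2n+1}\quad\text{for all }k.
\end{aligned}
$$

### 3.2 Supports $\Xi=\mathbb R^n_+$ and $\Xi=\mathbb R^n$

For every $k$, one requires $X_k\in C_{n+1}$ when $\Xi=\mathbb R^n_+$, and $X_k\succeq0$ when $\Xi=\mathbb R^n$. Since $v$ and $-v$ give the same matrix $vv^T$, the two requirements have the common form

$$
X_k\ \text{ is a finite sum of matrices } vv^T \text{ with } v\in\mathbb R_+\times\Xi. \tag{1}
$$

### 3.3 Solutions and Distributions

For any of the three supports, call a vector an *atom* if it equals $\alpha\hat\xi$ for some $\alpha\ge0$ and $\xi\in\Xi$. Call a matrix *atomic* if it is a finite sum of matrices $uu^T$ in which each $u$ is an atom.

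**Lemma 3.1.**

*(i) $\operatorname{value}(\mathrm P)\le\operatorname{value}(\mathrm{CPP})$.*

*(ii) If atomic matrices $X_1,\dots,X_K$ satisfy (C1)–(C4), then $\sum_kQ_k\bullet X_k\le\operatorname{value}(\mathrm P)$.*

*Proof.* (i) Let $\mathbb P\in\mathcal P$. Partition $\Xi$ into Borel sets $\Xi_k$ according to the smallest $k$ with $q_k(\xi)=f(\xi)$, and put $X_k=\int_{\Xi_k}\hat\xi\hat\xi^T\,d\mathbb P$. These matrices satisfy (C1)–(C4) and have objective value $\mathbb E_{\mathbb P}[f]$. On the unbounded supports they satisfy (1), because the cones are closed and convex. On $\{0,1\}^n$, use $(1,\xi,\mathbf 1-\xi)$ in place of $\hat\xi$ to obtain (C8). Then (C5)–(C7) are the expectations of the identity $\xi_i+(1-\xi_i)=1$, of its square, and of $\xi_i=\xi_i^2$.

(ii) Write $X_k=\sum_\xi p_k(\xi)\hat\xi\hat\xi^T$, where $p_k\ge0$ has finite support in $\Xi$. Constraints (C1)–(C4) say precisely that $\mathbb P=\sum_kp_k$ belongs to $\mathcal P$. Moreover,

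$$
\sum_kQ_k\bullet X_k=\sum_{k,\xi}p_k(\xi)q_k(\xi)\le\sum_{k,\xi}p_k(\xi)f(\xi)=\mathbb E_{\mathbb P}[f].\qquad\square
$$

## 4 Tightness Proofs

By Lemma 3.1, it suffices to show that every feasible solution of (CPP) is atomic, or is a limit of atomic feasible solutions.

### 4.1 Tightness for $\Xi=\{0,1\}^n$

**Theorem 4.1.** *If $\Xi=\{0,1\}^n$ and $\mathcal P\ne\emptyset$, then $\operatorname{value}(\mathrm P)=\operatorname{value}(\mathrm{CPP})$.*

*Proof.* Take a feasible solution, and write each matrix in (C8) as a sum of terms $uu^T$ with $u=(\alpha,\beta,\eta)\in\mathbb R_+\times\mathbb R^n_+\times\mathbb R^n_+$. The sums below run over all the factors $u$ of all $K$ matrices. For each $i\in[n]$, constraints (C4), (C5) and (C6) give

$$
\sum\big(\alpha-(\beta_i+\eta_i)\big)^2=1-2+1=0 .
$$

Hence $\alpha-\beta_i=\eta_i\ge0$ in every factor. Constraint (C7) reads

$$
\sum\beta_i(\alpha-\beta_i)=0,
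$$

and its terms are nonnegative, so $\beta_i\in\{0,\alpha\}$ in every factor. Thus each $(\alpha,\beta)$ is an atom and each $X_k$ is atomic. Lemma 3.1 completes the proof. $\square$

### 4.2 Tightness for $\Xi=\mathbb R^n_+$ and $\Xi=\mathbb R^n$

**Theorem 4.2.** *If $\Xi$ is $\mathbb R^n_+$ or $\mathbb R^n$ and $\mathcal P\ne\emptyset$, then $\operatorname{value}(\mathrm P)=\operatorname{value}(\mathrm{CPP})$.*

*Proof.* Let $\tilde\xi$ have a distribution in $\mathcal P$, and let $\sigma_i=(\Sigma_{ii}-\mu_i^2)^{1/2}$ be its standard deviations. Put

$$
m=(1,\mu),\qquad s=(0,\sigma),\qquad N=\tfrac1K\,(mm^T+ss^T).
$$

Then $(N,\dots,N)$ is feasible for (CPP). Indeed, $m,s\in\mathbb R_+\times\Xi$, and the Cauchy–Schwarz inequality gives $\Sigma_{ij}\le\mathbb E[\tilde\xi_i\tilde\xi_j]\le\mu_i\mu_j+\sigma_i\sigma_j$, with equality throughout when $i=j$.

Now let $(X_k)$ be any feasible solution and let $0<\epsilon<1$. By convexity, the matrices $Y_k=(1-\epsilon)X_k+\epsilon N$ form a feasible solution. We claim that they are atomic.

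Fix $k$. By (1), we can write $(1-\epsilon)X_k+\frac\epsilon Kss^T=\sum_{l=1}^Lv_lv_l^T$ with $L\ge1$ and $v_l\in\mathbb R_+\times\Xi$. Setting $w=\sqrt{\epsilon/(KL)}\;m$ gives $Y_k=\sum_{l=1}^L(v_lv_l^T+ww^T)$. For each $v=v_l$, use the rotation identity

$$
vv^T+ww^T=\frac{(v+\delta w)(v+\delta w)^T+(w-\delta v)(w-\delta v)^T}{1+\delta^2}.
$$

Since $w_0>0$, both $v+\delta w$ and $w-\delta v$ have a positive leading coordinate for small $\delta>0$. If $\Xi=\mathbb R^n$, they are therefore atoms.

If $\Xi=\mathbb R^n_+$, then $v+\delta w\ge0$, and we need only check that $w_i-\delta v_i\ge0$ for $i\in[n]$. When $\mu_i>0$, this holds for small $\delta$. When $\mu_i=0$, we have $\tilde\xi_i=0$ almost surely, so (C2) for $(Y_k)$ gives $v_i^2\le\Sigma_{ii}=0$. This proves the claim.

Lemma 3.1(ii) now yields

$$
\operatorname{value}(\mathrm P)\ \ge\ (1-\epsilon)\sum_kQ_k\bullet X_k+\epsilon\sum_kQ_k\bullet N .
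$$

Letting $\epsilon\downarrow0$ shows that $\operatorname{value}(\mathrm P)\ge\operatorname{value}(\mathrm{CPP})$. The reverse inequality is Lemma 3.1(i). $\square$

**Note.** It is remarked in [11] that the means may instead be confined to intervals, with (C1) changed accordingly. Lemma 3.1 and Theorem 4.1 then hold with the same proofs.

For Theorem 4.2, first mix $(X_k)$ with the solution that Lemma 3.1(i) builds from a member of $\mathcal P$, giving the latter an arbitrarily small positive weight. Define $\mu=\sum_k\lambda_{1,k}$ for the mixture. On the orthant, $\mu_i=0$ again forces $\Sigma_{ii}=0$. Also $\sum_k\Lambda_{1,k}-\mu\mu^T\succeq0$ by the Schur complement, so $\sigma$ is real and $\Sigma\le\mu\mu^T+\sigma\sigma^T$. These facts and $\mu\in\Xi$ are all that the proof takes from $\tilde\xi$, so it applies with this $\mu$.

## 5 Examples

The proofs do not depend on this section. It shows why Theorem 4.2 requires a limit, and why exact feasibility along the way matters.

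### 5.1 The Supremum Need Not Be Attained

Take $\Xi=\mathbb R$, $\mu=0$, $\Sigma=1$, $q_1=0$ and $q_2(\xi)=\xi^2-1$. Since $f(0)=0$ and $f(\xi)<\xi^2$ for $\xi\neq0$, every $\mathbb P\in\mathcal P$ has $\mathbb E_{\mathbb P}[f]<1$. However,

$$
X_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad X_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}
$$

is feasible with objective value $1$. So no single distribution, Gaussian mixture or otherwise, attains the conic bound. Here $\lambda_{0,2}=0$ although $X_2\ne0$.

### 5.2 Feasibility in the Limit Is Not Enough

On the orthant, Theorem 4.2 becomes false if the cross moments are fixed exactly, both in $\mathcal P$ and in (C3).

Write $\xi=(x,y)\in\mathbb R^3_+\times\mathbb R^3_+$, and take $q_1=0$ and $q_2(\xi)=(\mathbf 1^Tx)^2-2\|x\|^2$. For $i\in[3]$, put $a_i=(1,\mathbf 1-e_i,e_i)$ and $d_i=(0,\mathbf 1-e_i,0)$. Prescribe the moments of the uniform distribution on the six points $\hat\xi=a_i\pm d_i$. Its moment matrix is

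$$
M=\tfrac13\sum_{i=1}^3(a_ia_i^T+d_id_i^T).
$$

Any distribution on the orthant with these moments has $\mathbb E[(1-\mathbf 1^Ty)^2]=0$ and $\mathbb E[x^Ty]=0$. Almost surely, then, some $y_i$ is positive and the corresponding $x_i$ is zero. If $j,l$ are the other two indices, then $q_2=-(x_j-x_l)^2\le0$. Hence the moment bound equals $0$.

Now put $g=(0,\mathbf 1,0)$ and $h_i=(0,e_i,0)$. Since $\sum_i(\mathbf 1-e_i)(\mathbf 1-e_i)^T=\mathbf 1\mathbf 1^T+I$, the completely positive matrices

$$
X_1=\tfrac13\sum_{i=1}^3(a_ia_i^T+h_ih_i^T),\qquad X_2=\tfrac13gg^T
$$

sum to $M$. Their objective value is $(9-6)/3=1$.

Replacing the leading zeros of $g$ and the $h_i$ by $\epsilon$ and normalizing gives distributions whose moment matrices tend to $M$ and whose expected values of $f$ tend to $1$. Convergence of moments alone therefore does not establish tightness. Our proof uses the inequality in (C3) exactly once, to show that $(N,\dots,N)$ is feasible.

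## 6 Conclusions

We have proved both tightness theorems of [11] under their original hypothesis $\mathcal P\neq\emptyset$, without duality or strict feasibility. For Bernoulli support, every feasible conic solution comes from a finitely supported distribution. For the unbounded supports, the same holds after an arbitrarily small step towards the perfectly correlated solution. Section 5.2 shows that, on the orthant, the result does not extend in general to exactly prescribed cross moments.
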